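\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\di}{\,\mathrm d}
\newcommand{\Ef}{\mathcal E^{\mathrm{fwd}}}
\newcommand{\Eb}{\mathcal E^{\mathrm{bwd}}}

\title{A Short Proof of the Total Energy Bound for\\ Mean-Field Schr\"odinger Bridges with Learned Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Mean-Field Schr\"odinger Bridge steers an interacting population between two given distributions. Inoue, Kalise, and Lauri\`ere bounded the error that arises in its forward--backward stochastic representation when the nonlocal drift and cost are replaced by surrogates. We give a short proof of their theorem, including its explicit constant. The proof reduces the state, potential, and gradient errors to one scalar inequality, using a pathwise Gr\"onwall estimate and the It\^o isometry. It also yields a smaller constant under a strictly weaker small-gain condition, neither of which involves free parameters.
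\end{abstract}

\section{Introduction}

The Schr\"odinger Bridge Problem asks for the least costly way to steer a diffusion from a law $\rho_0$ to a law $\rho_T$~\cite{Leonard}. In the \emph{Mean-Field Schr\"odinger Bridge} (MFSB), the particles also interact through their distribution~\cite{Backhoff}. Liu et al.~\cite{Liu} compute such bridges by fitting neural networks to two Forward--Backward Stochastic Differential Equations (FBSDEs), one for each direction of time. Nonlocal interactions make this expensive, so Inoue, Kalise, and Lauri\`ere~\cite{IKL} substitute learned surrogates for them.

The main theorem of~\cite{IKL}, Theorem~4.7, bounds the effect of this substitution on both FBSDEs. Its proof applies It\^o's formula to the squared errors and splits the cross terms by Young's inequality with four free parameters. This produces two differential inequalities and a separate energy estimate for the gradient error, which are then combined into a two-by-two system and solved.

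In this paper, we estimate a single quantity: the time integral $G$ of the absolute drift of the potential error. By orthogonality, the $L^2$ norm of $G$ dominates both the potential error and the gradient error. In the other direction, the gradient error controls the state error and $G$ path by path. One absorption step then finishes the estimate. We obtain the following.
\begin{enumerate}[label=\arabic*)]
\item A stability bound whose proof needs no It\^o formula, no Young parameters, and no system of inequalities.
\item An elementary comparison of constants, which recovers \cite[Theorem~4.7]{IKL} for every admissible choice of its four parameters.
\end{enumerate}

Section~\ref{sec:problem} recalls the two FBSDEs. Section~\ref{sec:theory} gives the hypotheses and the theorem, and Section~\ref{sec:conclusion} comments on its scope. Appendix~\ref{app:proofs} contains the proofs.

\paragraph{Related Work.}
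The closest work is~\cite{IKL}, from which we take the setting and the statement. We use none of its lemmas, and we know of no other proof of its explicit bound.

Our tools are classical. Solving a coupled FBSDE by contraction under a smallness condition goes back to Antonelli~\cite{Antonelli} and was developed by Pardoux and Tang~\cite{PardouxTang} and Delarue~\cite{Delarue}. General stability estimates in this tradition, with unspecified constants, appear in Zhang~\cite{Zhang} and in Hu, Ren, and Touzi~\cite[Section~5]{HRT}. The orthogonality identity \eqref{eq:orth} below is a standard fact about backward equations. Treating the finite-variation part of a backward equation as the main unknown is the viewpoint of Liang, Lyons, and Qian~\cite{LLQ}, extended to coupled systems by Casserini and Liang~\cite{CL}. What we add is the observation that these ideas give the bound of~\cite{IKL} directly, with no loss in its hypothesis or its constant.

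\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $\|U\|_2=(\E|U|^2)^{1/2}$ for a real random variable $U$. A hat marks the backward-time system and a tilde marks the learned one. The prefix $\Delta$ means ``true minus learned'', as in $\Delta X=X-\tilde X$.

\section{Problem Formulation}\label{sec:problem}

Fix $T>0$, $\sigma\in\R$, and a $d$-dimensional Brownian motion $W$ on a filtered probability space. Let $(\rho_t)_{t\in[0,T]}$ be the marginal flow of the true bridge. The nonlocal drift and running cost are only evaluated along this flow, so we abbreviate
\[
f(x,t)=f(x,t,\rho_t)\in\R^d,\qquad F(x,t)=F(x,t,\rho_t)\in\R .
\]
With the conventions of~\cite{IKL}, the forward-time FBSDE is
\begin{equation}\label{eq:fwd}
\begin{aligned}
\di X_t&=\bigl(f(X_t,t)+\sigma Z_t\bigr)\di t+\sigma\di W_t,\\
\di Y_t&=\bigl(\tfrac12\|Z_t\|^2+F(X_t,t)\bigr)\di t+Z_t^\top\di W_t,
\end{aligned}
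\end{equation}
where $Y_t=Y(X_t,t)$ and $Z_t=\sigma\nabla_xY(X_t,t)$ for a scalar potential $Y$. The backward-time FBSDE is
\begin{equation}\label{eq:bwd}
\begin{aligned}
\di\widehat X_t&=\bigl(-f(\widehat X_t,t)+\sigma\widehat Z_t\bigr)\di t+\sigma\di W_t,\\
\di\widehat Y_t&=\bigl(\tfrac12\|\widehat Z_t\|^2+F(\widehat X_t,t)\bigr)\di t+\widehat Z_t^\top\di W_t,
\end{aligned}
\end{equation}
where $\widehat Y_t=\widehat Y(\widehat X_t,t)$ and $\widehat Z_t=\sigma\nabla_x\widehat Y(\widehat X_t,t)$.

System \eqref{eq:bwd} runs from $T$ to $0$. That is, the substitution $t\mapsto T-t$ changes the signs of its drifts and gives an It\^o system in the reversed filtration, driven by $W_{T-t}-W_T$. One may instead read \eqref{eq:bwd} as an It\^o system in the original filtration; our proof covers both readings.

The learned systems are \eqref{eq:fwd} and \eqref{eq:bwd} with surrogates $\tilde f(x,t),\tilde F(x,t)$ in place of $f,F$, and with their own potentials $\tilde Y,\tilde{\widehat Y}$.

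\section{Stability Analysis}\label{sec:theory}

\subsection{Setup}

\begin{assumption}[Coupled solutions]\label{ass:coupling}
The triples $(X,Y,Z)$ and $(\widehat X,\widehat Y,\widehat Z)$ solve \eqref{eq:fwd} and \eqref{eq:bwd}. Their learned counterparts solve the learned systems with the same respective filtrations and Brownian motions. Almost surely,
\begin{equation}\label{eq:endpoints}
\Delta X_0=\Delta\widehat X_T=0,\qquad
\Delta Y_0=\Delta Y_T=\Delta\widehat Y_0=\Delta\widehat Y_T=0 .
\end{equation}
\end{assumption}

\begin{assumption}[Regularity]\label{ass:regularity}
Uniformly in $t$, the drifts $f,\tilde f$ are $L_f$-Lipschitz in $x$, and the costs $F,\tilde F$ are $L_F$-Lipschitz in $x$. The spatial gradients of the four potentials have norm at most $C_Z$.
\end{assumption}

\begin{remark}[The hypotheses of~\cite{IKL} imply these]\label{rem:hyp}
Assumption~\ref{ass:regularity} is contained in \cite[Assumptions~4.4 and~4.5]{IKL}. The consistency hypotheses \cite[Assumptions~4.1 and~4.2]{IKL} provide the four solutions, coupled by $\tilde X_0=X_0\sim\rho_0$ and $\tilde{\widehat X}_T=\widehat X_T\sim\rho_T$. They also require that $X_t$ and $\widehat X_t$ both have density $\exp(-Y(\cdot,t)-\widehat Y(\cdot,t))$, that
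\[
Y(\cdot,0)=-\log\rho_0\quad\rho_0\text{-a.e.},\qquad
\widehat Y(\cdot,T)=-\log\rho_T\quad\rho_T\text{-a.e.},
\]
and that the same holds with tildes. These normalizations and the couplings give $\Delta Y_0=\Delta\widehat Y_T=0$. All four states have law $\rho_0$ at time $0$ and law $\rho_T$ at time $T$, so the density formula forces $Y_T=\tilde Y_T=0$ and $\widehat Y_0=\tilde{\widehat Y}_0=0$ almost surely. Hence \eqref{eq:endpoints} holds, as is also observed in~\cite{IKL}.
\end{remark}

The surrogate errors are
\[
\varepsilon_f\coloneqq\sup_{x,t}\|f(x,t)-\tilde f(x,t)\|,\qquad
\varepsilon_F\coloneqq\sup_{x,t}|F(x,t)-\tilde F(x,t)| .
\]
We take both to be finite, since otherwise there is nothing to prove. The quantities to be bounded are
\[
\Ef\coloneqq\sup_{t\in[0,T]}\E\|\Delta X_t\|^2+\sup_{t\in[0,T]}\E|\Delta Y_t|^2+\int_0^T\E\|\Delta Z_t\|^2\di t
\]
and $\Eb$, which is the same expression with hats.

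\subsection{Results}

Set $s\coloneqq|\sigma|\sqrt T$, $\ell\coloneqq L_FT$, and $\lambda\coloneqq e^{L_fT}$. Our gain and stability constant are
\begin{equation}\label{eq:ours}
q\coloneqq s\,(C_Z+\ell\lambda),\qquad
\mathcal C_*\coloneqq T\,\frac{2+\lambda^2(1+s^2+2\ell^2)}{(1-q)^2}.
\end{equation}

The next definitions serve only to state the bound of~\cite{IKL}. Given $\alpha,\beta,\gamma>0$ and $\eta\in(0,2)$, let $\kappa=(1-\eta/2)^{-1}$, $E_Y=e^{9\beta T/4}$, and
\begin{gather*}
A=\frac{e^{(L_f^2/\alpha+3\alpha)T}}{\alpha},\qquad
B=E_Y\Bigl(1+\frac{4\sigma^2C_Z^2}{\beta}\Bigr),\\
p=\frac{2\kappa L_F^2T}{\gamma},\qquad
r=\kappa T\Bigl(\frac{2\sigma^2C_Z^2}{\eta}+\gamma\Bigr),\qquad
k=\kappa\Bigl(1+\frac2\gamma\Bigr).
\end{gather*}
In the notation of~\cite{IKL}, these five numbers are $E_XC_{X,\varepsilon_f}$, $E_YC_{YZ}$, $\kappa C_{ZX}T$, $\kappa C_{ZY}T$, and $\kappa(1+C_{Z,\varepsilon_F})$. The feedback coefficients of that paper are
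\[
a_X=\sigma^2Ap,\qquad a_Y=\sigma^2Ar,\qquad b_X=Bp+E_YL_F^2T/\beta,\qquad b_Y=Br .
\]
Its small-gain condition reads
\begin{equation}\label{eq:smallgain}
D\coloneqq(1-a_X)(1-b_Y)-a_Yb_X>0,\qquad a_X<1,\qquad b_Y<1,
\end{equation}
and its constant is
\begin{equation}\label{eq:CE}
\begin{aligned}
\mathcal C_E\coloneqq{}&\frac{(1+p)(1-b_Y)+(1+r)b_X}{D}\,A(1+\sigma^2k)\\
&+\frac{(1+p)a_Y+(1+r)(1-a_X)}{D}\,\bigl(E_Y(1+1/\beta)+Bk\bigr)+k .
\end{aligned}
\end{equation}

\begin{theorem}[Total energy bound]\label{thm:main}
Let Assumptions~\ref{ass:coupling} and~\ref{ass:regularity} hold.
\begin{enumerate}[label=(\roman*)]
\item If $q<1$, then $\Ef+\Eb\le2T\,\mathcal C_*\,(\varepsilon_f^2+\varepsilon_F^2)$.
\item If $\alpha,\beta,\gamma,\eta$ satisfy \eqref{eq:smallgain}, then $q<1/2$ and $\mathcal C_*\le\mathcal C_E$. Consequently,
\begin{equation}\label{eq:IKL}
\Ef+\Eb\le2T\,\mathcal C_E\,(\varepsilon_f^2+\varepsilon_F^2).
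\end{equation}
\end{enumerate}
\end{theorem}

By Remark~\ref{rem:hyp}, inequality \eqref{eq:IKL} contains \cite[Theorem~4.7]{IKL}. Part~(i) comes from Lemma~\ref{lem:energy}, which holds all of the stochastic analysis. Part~(ii) comes from Lemma~\ref{lem:constants}, which concerns only the constants.

\begin{remark}[Size of the improvement]
No choice of parameters in \eqref{eq:smallgain} reaches the range $1/2\le q<1$ covered by~(i). Moreover, $2T\mathcal C_*\sim6T^2$ as $T\to0$ with $\sigma,L_f,L_F,C_Z$ fixed, whereas $2T\mathcal C_E\ge2Tk\ge2T$. The order $T^2$ is optimal under Assumptions~\ref{ass:coupling} and~\ref{ass:regularity}: if $f$, $F$, $\tilde F$, and all potentials vanish and $\tilde f$ is constant, then $\Ef+\Eb=2T^2\varepsilon_f^2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The total energy bound for the MFSB with learned interactions follows from one scalar feedback inequality with gain $q$. The bridge structure enters only through the common marginal flow and the endpoint identities \eqref{eq:endpoints}. As in~\cite{IKL}, the result compares mean-field solutions whose existence is assumed. It does not address finite-particle errors or the convergence of training.

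\appendix
\section{Proofs}\label{app:proofs}

\begin{lemma}[Energy bound in each direction]\label{lem:energy}
Under Assumptions~\ref{ass:coupling} and~\ref{ass:regularity}, if $q<1$, then each of $\Ef$ and $\Eb$ is at most $T\mathcal C_*(\varepsilon_f^2+\varepsilon_F^2)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Subtracting the learned system from \eqref{eq:fwd} gives $\di\Delta X_t=v_t\di t$ and $\di\Delta Y_t=g_t\di t+\Delta Z_t^\top\di W_t$. Since $\|Z_t\|,\|\tilde Z_t\|\le|\sigma|C_Z$ and $\|Z_t\|^2-\|\tilde Z_t\|^2=(Z_t+\tilde Z_t)^\top\Delta Z_t$, the drifts satisfy
\begin{equation}\label{eq:drifts}
\begin{aligned}
\|v_t\|&\le L_f\|\Delta X_t\|+|\sigma|\,\|\Delta Z_t\|+\varepsilon_f,\\
|g_t|&\le L_F\|\Delta X_t\|+|\sigma|C_Z\|\Delta Z_t\|+\varepsilon_F .
\end{aligned}
\end{equation}
Consider the random variables
\[
\xi\coloneqq\sup_{t\in[0,T]}\|\Delta X_t\|,\qquad
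\zeta\coloneqq\Bigl(\int_0^T\|\Delta Z_t\|^2\di t\Bigr)^{1/2},\qquad
G\coloneqq\int_0^T|g_t|\di t .
\]
By Cauchy--Schwarz, $|\sigma|\int_0^T\|\Delta Z_t\|\di t\le s\zeta$. Apply Gr\"onwall's inequality to the first line of \eqref{eq:drifts}, starting from the endpoint where $\Delta X$ vanishes, and integrate the second line. Almost surely,
\begin{equation}\label{eq:pathwise}
\xi\le\lambda(T\varepsilon_f+s\zeta),\qquad
G\le\ell\xi+sC_Z\zeta+T\varepsilon_F\le q\zeta+T(\ell\lambda\varepsilon_f+\varepsilon_F).
\end{equation}
As $\Delta Z$ is bounded, so are $\zeta$, $\xi$, and $G$.

Because $\Delta Y_T=0$, we have
\[
\Delta Y_t+\int_t^T\Delta Z_u^\top\di W_u=-\int_t^Tg_u\di u .
\]
Both integrals are in $L^2$, hence so is $\Delta Y_t$. The two terms on the left are orthogonal, since $\Delta Y$ is adapted. The It\^o isometry therefore gives
\begin{equation}\label{eq:orth}
\E|\Delta Y_t|^2+\E\int_t^T\|\Delta Z_u\|^2\di u
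=\E\Bigl|\int_t^Tg_u\di u\Bigr|^2\le\|G\|_2^2 .
\end{equation}
Thus $\sup_t\|\Delta Y_t\|_2\le\|G\|_2$ and $\|\zeta\|_2\le\|G\|_2$. Taking $L^2$ norms in \eqref{eq:pathwise} now yields $\|G\|_2\le q\|G\|_2+T(\ell\lambda\varepsilon_f+\varepsilon_F)$, and so
\[
\|G\|_2\le\frac{T(\ell\lambda\varepsilon_f+\varepsilon_F)}{1-q},\qquad
\|\xi\|_2\le\lambda\bigl(T\varepsilon_f+s\|G\|_2\bigr)\le\frac{T\lambda(\varepsilon_f+s\varepsilon_F)}{1-q},
\]
where the last step uses $s\ell\lambda\le q$. By Cauchy--Schwarz in $\R^2$,
\[
\Ef\le\|\xi\|_2^2+2\|G\|_2^2
\le T^2\,\frac{\lambda^2(1+s^2)+2(\ell^2\lambda^2+1)}{(1-q)^2}\,(\varepsilon_f^2+\varepsilon_F^2)
=T\mathcal C_*(\varepsilon_f^2+\varepsilon_F^2).
\]

The argument used only the bounds \eqref{eq:drifts}, the boundedness of $\Delta Z$, and the vanishing of $\Delta X$ at one endpoint and of $\Delta Y$ at the final time. The hatted differences have these properties both before and after time reversal, because \eqref{eq:drifts} ignores the signs of the drifts and $\Delta\widehat Y$ vanishes at both endpoints. Hence $\Eb$ obeys the same bound under either reading of \eqref{eq:bwd}.
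\end{proof}

\begin{lemma}[Comparison of constants]\label{lem:constants}
Condition \eqref{eq:smallgain} implies $q<1/2$ and $\mathcal C_*\le\mathcal C_E$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:constants}]
Put $\theta\coloneqq\gamma T$. We have $B\ge1$, $\kappa\ge1$, and
\[
A\ge4T\lambda^2,\qquad p=\frac{2\kappa\ell^2}{\theta},\qquad
r=\kappa\Bigl(\frac{2s^2C_Z^2}{\eta}+\theta\Bigr),\qquad k\ge\frac{2T}{\theta},
\]
where the bound on $A$ follows from $L_f^2/\alpha+\alpha\ge2L_f$ and $e^{2\alpha T}\ge4\alpha T$.

Since $a_Yb_X\ge a_Xb_Y$, the condition $D>0$ gives $1>a_X+b_Y\ge\sigma^2Ap+r$. Multiply this by $1/\kappa=1-\eta/2$, add $\eta/2$, and use the arithmetic--geometric mean inequality:
\[
1>\Bigl(\frac\eta2+\frac{2s^2C_Z^2}{\eta}\Bigr)+\Bigl(\theta+\frac{8s^2\ell^2\lambda^2}{\theta}\Bigr)
\ge2sC_Z+2s\ell\lambda=2q .
\]

Next, $\theta\le r\le b_Y<1$, so $p\ge2\ell^2$ and $\sigma^2k\ge s^2$. From $D\le(1-a_X)(1-b_Y)$ we get $(1-b_Y)/D\ge1$ and $(1-a_X)/D\ge1/(1-\theta)$. Discarding nonnegative terms in \eqref{eq:CE} therefore leaves
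\[
\mathcal C_E\ge(1+p)A(1+\sigma^2k)+\frac{k}{1-\theta}
\ge4T\lambda^2(1+s^2+2\ell^2)+\frac{2T}{\theta(1-\theta)} .
\]
The last term is at least $8T$. Hence $\mathcal C_E\ge4(1-q)^2\,\mathcal C_*\ge\mathcal C_*$, because $q<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding the two bounds of Lemma~\ref{lem:energy} gives~(i). Lemma~\ref{lem:constants} and~(i) give~(ii).
\end{proof}

\end{document}
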